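\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{example}[teo]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title[Termination of the Malitsky--Tam linesearch]{Termination of the Malitsky--Tam Linesearch for Continuous Operators}
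\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we study when the forward-reflected-backward algorithm, with the original linesearch of Malitsky and Tam, solves a monotone inclusion whose forward operator is only continuous. This linesearch is known to work for locally Lipschitz operators. Mu\~noz Garc\'ia and Rold\'an (2026) showed that it may never stop otherwise, and modified it for this reason. Their example starts outside the feasible set, and we ask what happens to runs that start inside. We prove that the linesearch then always stops for paramonotone operators, hence for gradients of convex functions, and for strictly convex feasible sets. In finite dimension, every run in which it always stops converges. For runs started at rest, we give a geometric condition on the blocks of the feasible set that guarantees termination for every continuous monotone operator. For a compact set or a cone, multiplied by a half-line, the condition is also necessary. Polyhedra, second-order cones, and semidefinite cones satisfy it, while the spectraplex and the exponential cone do not. Failure can occur on an open set of feasible starting points. Finally, on a circular cone, termination holds for all monotone, locally $\nu$-H\"older operators if and only if the half-aperture is at most $\pi/4$ or $\nu>1/3$.
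\end{abstract}

\maketitle

\section{Introduction}

Convex programs, saddle-point problems, and monotone variational inequalities can be written as $0\in Ax+Bx$, where $A$ is maximally monotone and $B$ is monotone and continuous \cite{BC}. Tseng's method \cite{Tseng} and its extensions, such as \cite{BD}, solve this inclusion with a linesearch and at least two evaluations of $B$ per iteration. The forward-reflected-backward (FRB) algorithm of Malitsky and Tam \cite{MT} saves one evaluation by reusing the previous value of $B$. Its linesearch is proved in \cite{MT} to terminate when $B$ is locally Lipschitz, and the iterates then converge in finite dimension. Recent adaptive and primal-dual versions of FRB keep this hypothesis \cite{ADTT,OTL}.

Mu\~noz Garc\'ia and Rold\'an \cite{MR} exhibited a continuous operator for which the linesearch of \cite{MT} never stops. They restored termination by adding a term from the previous iteration to the acceptance test. Similar difficulties have led to a modified test for a primal-dual method \cite{ABGR} and to restarts for an anchored method \cite{SZZ}. All these works change the algorithm. To our knowledge, no convergence result is available for the unmodified method of \cite{MT} beyond local Lipschitz continuity.

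The example in \cite{MR} starts outside $\dom A$, whereas the algorithm proposed there starts inside. In this article, we ask whether the original linesearch can fail from a feasible starting point and, if so, on which problems. The answer has three parts.
\begin{enumerate}
\item From a feasible start, it never fails if $B$ is paramonotone or if the closure of $\dom A$ is strictly convex (Theorem~\ref{t:para}). The problem in the example of \cite{MR} has both properties. Moreover, termination implies weak convergence under the hypotheses on $B$ made in \cite{MR} (Theorem~\ref{t:conv}).
\item It can fail on an open set of feasible starting points (Example~\ref{ex:open}). For runs started at rest, that is, with $x_{-1}=x_0$, we characterize the compact convex sets and the closed convex cones that can be used safely as blocks of the feasible set (Theorems~\ref{t:suff} and~\ref{t:nec}).
\item Second-order and semidefinite cones are safe, but the spectraplex and the exponential cone are not. For circular cones, we find the exact thresholds on the aperture and on the H\"older exponent of $B$ (Theorem~\ref{t:circ}).
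\end{enumerate}

The paper is organized as follows. Section~\ref{s:pre} contains notation and geometric lemmas. Section~\ref{s:prob} states the problem, reviews the known results, and gives a counterexample with feasible starting points. The main results are proved in Section~\ref{s:main} and applied to conic constraints in Section~\ref{s:cones}. Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:pre}

Throughout, $\H$ is a real Hilbert space, $\G$ is a finite-dimensional one, $\R_+=[0,+\infty[$, and $t_+=\max\{t,0\}$. For positive quantities, $u\asymp v$ means that $u/v$ and $v/u$ are bounded. The polar cone of a set $S$ is $S^\ominus=\{d\mid \sup_{h\in S}\scal{d}{h}\le0\}$. For a nonempty closed convex set $C$, we denote by $P_C$, $N_C$, and $T_C$ its projector, normal cone, and tangent cone. We call $C$ strictly convex if its boundary contains no nondegenerate segment. A single-valued monotone operator $B$ is paramonotone if $\scal{Bx-By}{x-y}=0$ implies $Bx=By$. Gradients of convex functions, strictly monotone operators, and cocoercive operators are paramonotone \cite[Chapter~22]{BC}.

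Let $A$ be maximally monotone, with resolvent $J_A=(\mathrm{Id}+A)^{-1}$. The closure $D$ of $\dom A$ is convex, and $J_{\gamma A}z\to P_Dz$ as $\gamma\downarrow0$ \cite[Theorem~23.48]{BC}. The graph of $A$ is sequentially closed in the weak-strong topology \cite[Proposition~20.38]{BC}. A continuous monotone operator with full domain is maximally monotone, and so is its sum with $A$ \cite[Corollaries~20.28 and~25.5]{BC}. If $C\subset\G$ is closed and convex, $0\in C$, and $B\colon\G\to\G$ is continuous and coercive, in the sense that $\scal{Bx-B0}{x}/\|x\|\to+\infty$ as $\|x\|\to+\infty$, then $N_C+B$ has a zero \cite[Chapter~I, Section~4]{KS}.

The first two lemmas are known. The first is the argument behind the termination of the linesearch in \cite{Tseng}.

\begin{lem}\label{l:tseng}
Let $A\colon\H\to2^\H$ be maximally monotone, let $x,d\in\H$, let $\alpha_k\downarrow0$, and set $\Delta_k=J_{\alpha_kA}(x+\alpha_kd)-x$. If $\Delta_k/\alpha_k\to0$, then $\Delta_k=0$ for every $k$.
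\end{lem}
\begin{proof}
Since $d-\Delta_k/\alpha_k\in A(x+\Delta_k)$, we obtain $d\in Ax$ in the limit. Hence $J_{\alpha_kA}(x+\alpha_kd)=x$.
\end{proof}

\begin{lem}\label{l:affine}
Let $B\colon\H\to\H$ be monotone and continuous. If $\scal{Bx-By}{x-y}=0$, then $B$ is affine on $[x,y]$.
\end{lem}
\begin{proof}
Let $\lambda\in[0,1]$, $w=\lambda x+(1-\lambda)y$, and $b=\lambda Bx+(1-\lambda)By$. For every $z\in\H$, the hypothesis gives
\[
\scal{Bz-b}{z-w}=\lambda\scal{Bz-Bx}{z-x}+(1-\lambda)\scal{Bz-By}{z-y}\ge0 .
\]
By maximality, $Bw=b$.
\end{proof}

We next describe the rays along which a projection moves, but with zero initial speed.

\begin{defi}\label{d:flat}
Let $C\subset\G$ be closed and convex, let $x\in C$, and let $p\in N_Cx$. We denote by $F_C(x,p)$ the set of limits of sequences $(y_j-x)/t_j$ such that $y_j\in C$, $t_j\downarrow0$, and $\scal{p}{x-y_j}=O(t_j^2)$. The triple $(x,p,d)$ is \emph{flat} if
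\[
d\in F_C(x,p)^\ominus\quad\text{and}\quad d\notin N_Cx+\R p .
\]
\end{defi}

Since $F_C(x,p)\subset T_Cx\cap p^\perp$, we have
\begin{equation}\label{e:closure}
\overline{N_Cx+\R p}\subset F_C(x,p)^\ominus .
\end{equation}
Flatness is preserved when $p$ or $d$ is multiplied by a positive number, and when a real multiple of $p$ is added to $d$. The cone $F_C(x,p)$ is the domain of the second subderivative of the indicator function of $C$ \cite[Chapter~13]{RW}. The link between such second-order objects and derivatives of $P_C$ is classical under regularity assumptions \cite{BCS,RW}. We prove what we need for an arbitrary $C$.

\begin{lem}\label{l:flat}
In the setting of Definition~\ref{d:flat}, let $d\in\G$ and set $\Delta(\gamma)=P_C(x+p+\gamma d)-x$. Let $\alpha_k=\tau\sigma^k$, where $\tau>0$ and $\sigma\in\,]0,1[$.
\begin{enumerate}
\item If $d\in N_Cx+\R p$, then $\Delta(\gamma)=0$ for all small $\gamma>0$. Otherwise, $\Delta(\gamma)\ne0$ for all $\gamma>0$.
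\item $d\in F_C(x,p)^\ominus$ $\Leftrightarrow$ $\Delta(\gamma)/\gamma\to0$ as $\gamma\downarrow0$ $\Leftrightarrow$ $\Delta(\alpha_k)/\alpha_k\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $\Delta(\gamma)=0$ if and only if $p+\gamma d\in N_Cx$, which implies $d\in N_Cx+\R p$. Conversely, if $d=\xi+sp$ with $\xi\in N_Cx$, then $p+\gamma d=\gamma\xi+(1+\gamma s)p\in N_Cx$ for small $\gamma$.

(ii) The characterization of the projection reads
\begin{equation}\label{e:vi}
(\forall y\in C)\quad \scal{\gamma d-\Delta(\gamma)}{y-x-\Delta(\gamma)}\le\scal{p}{x-y}+\scal{p}{\Delta(\gamma)},
\end{equation}
and $\scal{p}{\Delta(\gamma)}\le0$. Taking $y=x$ gives $\|\Delta(\gamma)\|^2-\scal{p}{\Delta(\gamma)}\le\gamma\scal{d}{\Delta(\gamma)}$. Hence $\|\Delta(\gamma)\|\le\gamma\|d\|$ and $-\scal{p}{\Delta(\gamma)}\le\gamma^2\|d\|^2$. Every cluster point $h$ of $\Delta(\gamma)/\gamma$ as $\gamma\downarrow0$ therefore lies in $F_C(x,p)$ and satisfies $\|h\|^2\le\scal{d}{h}$. If $d\in F_C(x,p)^\ominus$, then $h=0$, so $\Delta(\gamma)/\gamma\to0$.

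Now suppose that $\Delta(\alpha_k)/\alpha_k\to0$. Let $h=\lim(y_j-x)/t_j$, where $y_j\in C$, $t_j\downarrow0$, and $\scal{p}{x-y_j}\le ct_j^2$. Fix $r>0$. For large $j$, the interval $[rt_j,rt_j/\sigma]$ contains a term $\beta_j$ of $(\alpha_k)_{k\in\N}$. Apply \eqref{e:vi} with $\gamma=\beta_j$ and $y=y_j$, and divide by $\beta_jt_j$. In the limit, $\scal{d}{h}\le c/r$. Since $r$ is arbitrary, $\scal{d}{h}\le0$.
\end{proof}

For $m\ge2$ and $a>0$, the circular cone of half-aperture $\operatorname{arccot}a$ is
\[
L_a=\{(s,y)\in\R\times\R^m\mid a\|y\|\le s\},\qquad\text{with}\qquad L_a^\ominus=\{(s,y)\mid as+\|y\|\le0\}=-L_{1/a}.
\]
The second-order cone is $L_1$. Given orthonormal $e,e'\in\R^m$, we use the pairwise orthogonal vectors
\begin{equation}\label{e:frame}
p=(-1,ae)\in L_a^\ominus,\qquad h=(a,e)\in L_a,\qquad f=(0,e').
\end{equation}

\begin{lem}\label{l:circ}
With the notation in \eqref{e:frame}, the following hold.
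\begin{enumerate}
\item If $\scal{z}{h}<0$, then $z+rp\in\inte L_a^\ominus$ for all large $r$.
\item For $r,\gamma>0$, the point $\Pi=P_{L_a}(rp+\gamma f)$ satisfies $0<\|\Pi\|\le\gamma^2/(2ar)$. If $\gamma$ is bounded and $r$ stays in a compact subset of $]0,+\infty[$, then
\[
\|\Pi\|\asymp\gamma^2,\qquad\scal{f}{\Pi}\asymp\gamma^3,\qquad\dist(\Pi,\R_+h)=O(\gamma^3).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $z=(s,y)$, we have $a(s-r)+\|y+rae\|\to\scal{z}{h}$ as $r\to+\infty$.

(ii) Set $\varrho=\sqrt{a^2r^2+\gamma^2}$ and $u=(are+\gamma e')/\varrho$. Then
\[
rp+\gamma f=\frac{\varrho-ar}{1+a^2}\,(a,u)+\frac{r+a\varrho}{1+a^2}\,(-1,au).
\]
The two terms are orthogonal and lie in $L_a$ and $L_a^\ominus$, so the first is $\Pi$. The estimates follow from $\varrho-ar=\gamma^2/(\varrho+ar)$, $\scal{e'}{u}=\gamma/\varrho$, and $u-e=O(\gamma)$.
\end{proof}

\section{Problem Formulation}\label{s:prob}

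The following setting contains that of \cite[Problem~3.1]{MR}.

\begin{pro}\label{p:main}
Let $A\colon\H\to2^\H$ be maximally monotone, let $D$ be the closure of $\dom A$, and let $B\colon D\to\H$ be monotone and continuous. Suppose that $A+B$ is maximally monotone and has a zero. Find $x\in\H$ such that $0\in Ax+Bx$.
\end{pro}

We study \cite[Algorithm~1]{MT} with feasible starting points. We also allow the step-size to be restarted.

\begin{algo}\label{a:MT}
In the context of Problem~\ref{p:main}, let $\theta,\sigma\in\,]0,1[$, let $\gamma_{-1}>0$, and let $x_{-1},x_0\in\dom A$. For $n\in\N$, set
\begin{equation}\label{e:frb}
v_n=Bx_n-Bx_{n-1},\qquad x_{n+1}(\gamma)=J_{\gamma A}(x_n-\gamma Bx_n-\gamma_{n-1}v_n),\qquad x_{n+1}=x_{n+1}(\gamma_n),
\end{equation}
where $\gamma_n$ is the largest $\gamma\in\{\tau_n,\tau_n\sigma,\tau_n\sigma^2,\dots\}$ such that
\begin{equation}\label{e:test}
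\gamma\|Bx_{n+1}(\gamma)-Bx_n\|\le\frac\theta2\|x_{n+1}(\gamma)-x_n\|.
\end{equation}
Here, either $\tau_n=\rho_n\gamma_{n-1}$ for a given sequence $(\rho_n)_{n\in\N}$ in $\{1,1/\sigma\}$, or $\tau_n\equiv\gamma_{-1}$.
\end{algo}

The parameters $\theta$, $\sigma$, $\gamma_{-1}$, and the rule for $\tau_n$ are arbitrary and fixed from now on. In all cases, $\gamma_{n-1}$ is one of the trial values at iteration $n$. We denote by $\bar\gamma_0,\bar\gamma_1,\dots$ the step-sizes obtained when every first trial is accepted; they depend only on the parameters. A run \emph{stalls} at iteration $n$ if no trial value satisfies \eqref{e:test}. It \emph{starts at rest} if $x_{-1}=x_0$.

If $B$ is locally Lipschitz, no run stalls \cite[Lemma~3.2]{MT}. In \cite[Example~3.2]{MR}, a stall is obtained for $A=N_C$, where
\begin{equation}\label{e:MR}
C=\{(s,t)\in\R^2\mid t\ge|s|^{3/2}\}\quad\text{and}\quad B(s,t)=(\operatorname{sgn}(s)|s|^{1/3}+1,\,t).
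\end{equation}
The starting points there are $(1,-1)$ and $(0,-1)$. They are allowed in \cite{MT}, but they do not belong to $C$. The remedy in \cite{MR} is to put a multiple of $\gamma_{n-1}\|v_n\|$ on the right-hand side of the test.

We will see that no feasible start leads to a stall on \eqref{e:MR}. The next example shows that feasible starts can nevertheless stall, in a way that survives perturbations of the starting point.

\begin{example}\label{ex:open}
Let $a\in\,]0,1[$, let $p,h,f$ be as in \eqref{e:frame}, and let $\omega,M,r>0$. Consider the saddle-point problem
\[
\min_{y\in L_a}\ \max_{t\ge0}\ \tfrac23\|y\|^{3/2}-\scal{f+rp}{y}+t\big(\omega\scal{p}{y}-M\big).
\]
It corresponds to $A=N_{L_a\times\R_+}$ and
\[
B(y,t)=\big(Gy-f-rp+\omega tp,\ M-\omega\scal{p}{y}\big),\qquad Gy=\|y\|^{-1/2}y,\quad G0=0.
\]
Since $\scal{p}{\cdot}\le0$ on $L_a$, its unique solution is $(\bar y,0)$, where $\bar y$ minimizes the first two terms over $L_a$. We have $\bar y\ne0$ because $f+rp\notin L_a^\ominus$.

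Fix $\omega$ such that $\omega\|p\|\max\{\bar\gamma_0,\bar\gamma_1\}<\theta/2$. Let $y_0$ be a positive multiple of $(1,-e)$ with $\|y_0\|>\bar\gamma_0^2$. Then $y_0\in\inte L_a$ and $\scal{y_0}{h}<0$. Set
\[
t_0=(\bar\gamma_0+\bar\gamma_1/2)M,\qquad t_1=\bar\gamma_1M/2+\bar\gamma_0\omega\scal{p}{y_0}.
\]
We choose $M$, and then $r$, so that the run is $x_{-1}=x_0=(y_0,t_0)$, $x_1=(0,t_1)$, $x_2=(0,0)$. For these points,
\[
v_1=\big(\omega(t_1-t_0)p-Gy_0,\ \omega\scal{p}{y_0}\big)\quad\text{and}\quad v_2=(-\omega t_1p,\,0)
\]
do not depend on $r$. Both $t_1$ and $t_0-t_1$ tend to $+\infty$ with $M$. We can thus fix $M$ such that $2a\bar\gamma_1\omega t_1>1$ and $\bar\gamma_n\|v_{n+1}\|<\frac\theta2\|x_{n+1}-x_n\|$ for $n\in\{0,1\}$. Next,
\[
x_0-\bar\gamma_0Bx_0=(z_0+\bar\gamma_0rp,\ t_1),\qquad x_1-\bar\gamma_1Bx_1-\bar\gamma_0v_1=(z_1+\bar\gamma_1rp,\ -\bar\gamma_1M/2),
\]
where $z_0$ and $z_1$ do not depend on $r$ and
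\[
\scal{z_0}{h}=(1-\bar\gamma_0\|y_0\|^{-1/2})\scal{y_0}{h}<0,\qquad\scal{z_1}{h}=\bar\gamma_0\scal{Gy_0}{h}<0.
\]
By Lemma~\ref{l:circ}(i), for large $r$ both first components lie in $\inte L_a^\ominus$. Hence $x_1$ and $x_2$ are indeed the iterates.

Now let $\gamma>0$ be arbitrary. We have $x_3(\gamma)=(\Pi,0)$, where $\Pi=P_{L_a}((\bar\gamma_1\omega t_1+\gamma r)p+\gamma f)$. Lemma~\ref{l:circ}(ii) gives $0<\|\Pi\|\le\gamma^2$, and therefore
\[
\gamma\|Bx_3(\gamma)-Bx_2\|\ge\gamma\|\Pi\|^{1/2}\ge\|\Pi\|>\tfrac\theta2\|x_3(\gamma)-x_2\|.
\]
Thus no positive step-size satisfies \eqref{e:test}. The conditions imposed on the first two iterations are strict. Consequently, every pair $(x_{-1},x_0)$ close to the chosen one also stalls at $x_2=(0,0)$, which is not a solution.
\end{example}

\section{Main Results}\label{s:main}

We first reduce convergence to termination. This step is not automatic: for a related primal-dual method, a terminating linesearch can produce a limit that is not a solution \cite[Example~3.9]{ABGR}. The proof writes FRB in the form of the hybrid proximal extragradient method \cite{SS}, and its descent estimate is a variant of \cite[Lemma~3.3]{MT}.

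\begin{teo}\label{t:conv}
In the context of Problem~\ref{p:main}, consider a run of Algorithm~\ref{a:MT} that never stalls. Suppose that one of the following holds:
\begin{enumerate}
\item $\limsup\gamma_n>0$.
\item $B$ is uniformly continuous on the bounded subsets of $D$, as is the case if $\dim\H<+\infty$.
\end{enumerate}
Then $(x_n)_{n\in\N}$ converges weakly to a zero of $A+B$.
\end{teo}
\begin{proof}
Set $T=A+B$, $u_n=\gamma_{n-1}v_n$, and $z_n=x_n-u_n$. By \eqref{e:frb},
\begin{equation}\label{e:hpe}
(z_n-z_{n+1})/\gamma_n\in Tx_{n+1}.
\end{equation}
Let $y\in\H$, $y^+=J_{\gamma_nT}y$, and $q=(z_n-y)-(z_{n+1}-y^+)$. The monotonicity of $T$ gives $\scal{q}{z_{n+1}+u_{n+1}-y^+}\ge0$. Expanding $\|z_n-y\|^2=\|z_{n+1}-y^++q\|^2$, we obtain
\begin{equation}\label{e:key}
\|z_{n+1}-y^+\|^2\le\|z_n-y\|^2+\|u_{n+1}\|^2-\|q-u_{n+1}\|^2.
\end{equation}
If $y\in\zer T$, then $y^+=y$ and $q-u_{n+1}=x_n-x_{n+1}-u_n$, whose squared norm is at least $\frac12\|x_{n+1}-x_n\|^2-\|u_n\|^2$. Together with \eqref{e:test}, this yields
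\[
\|z_{n+1}-y\|^2+\|u_{n+1}\|^2\le\|z_n-y\|^2+\|u_n\|^2-\frac{1-\theta^2}{2}\|x_{n+1}-x_n\|^2.
\]
Hence $\sum\|x_{n+1}-x_n\|^2$ and $\sum\|u_n\|^2$ are finite, $z_{n+1}-z_n\to0$, and $(\|x_n-y\|)_{n\in\N}$ converges for every $y\in\zer T$.

We claim that there are an infinite set $I\subset\N$ and points $\tilde x_j$ and $w_j\in T\tilde x_j$ such that
\begin{equation}\label{e:claim}
\tilde x_j-z_j\to0\quad\text{and}\quad w_j\to0\qquad\text{as }j\to+\infty\text{ in }I.
\end{equation}
Under (i), this follows from \eqref{e:hpe} with $\tilde x_j=x_j$. Otherwise $\gamma_n\to0$ and (ii) holds. Then $I=\{j\ge1\mid\gamma_j<\gamma_{j-1}\}$ is infinite, and the trial value $\gamma_{j-1}$ is rejected at each iteration $j\in I$. Set $\tilde x_j=x_{j+1}(\gamma_{j-1})$. The points $\tilde x_j$ and $x_j$ are values of the same resolvent, so
\[
\|\tilde x_j-x_j\|\le\|z_j-z_{j-1}\|+\|u_j\|\to0.
\]
By (ii), $B\tilde x_j-Bx_j\to0$ and $v_j\to0$. The rejection gives $\|\tilde x_j-x_j\|/\gamma_{j-1}\le\frac2\theta\|B\tilde x_j-Bx_j\|$. Thus \eqref{e:claim} holds with
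\[
w_j=(x_j-\tilde x_j)/\gamma_{j-1}-v_j+B\tilde x_j-Bx_j\in T\tilde x_j.
\]

To pass from $I$ to the whole sequence, fix $j\in I$ and set $y_j=\tilde x_j$ and $y_{n+1}=J_{\gamma_nT}y_n$ for $n\ge j$. If $s\in Ty_n$, then $s^+=(y_n-y_{n+1})/\gamma_n\in Ty_{n+1}$ satisfies $\scal{s-s^+}{s^+}\ge0$, so $\|s^+\|\le\|s\|$. Therefore $\|y_n-J_Ty_n\|\le\dist(0,Ty_n)\le\|w_j\|$. Since $\mathrm{Id}-J_T$ is nonexpansive, \eqref{e:key} gives
\[
(\forall n\ge j)\quad\|z_n-J_Tz_n\|\le\|w_j\|+\Big(\|z_j-\tilde x_j\|^2+\sum_{k>j}\|u_k\|^2\Big)^{1/2}.
\]
By \eqref{e:claim}, $z_n-J_Tz_n\to0$. As $z_n-J_Tz_n\in T(J_Tz_n)$ and $x_n-z_n\to0$, every weak cluster point of $(x_n)_{n\in\N}$ is a zero of $T$. Opial's lemma \cite[Lemma~2.47]{BC} concludes the proof.
\end{proof}

We now describe the state of the algorithm at a stall.

\begin{prop}\label{p:stall}
Suppose that a run of Algorithm~\ref{a:MT} stalls at iteration $n$. Set $p=-\gamma_{n-1}v_n$, $\alpha_k=\tau_n\sigma^k$, and $\Delta_k=x_{n+1}(\alpha_k)-x_n$. Then the following hold.
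\begin{enumerate}
\item $\Delta_k\ne0$ for every $k$, $\Delta_k/\alpha_k\to0$, and $p\in N_Dx_n$.
\item $v_n\ne0$ and $\scal{v_n}{x_n-x_{n-1}}=0$.
\item If $\dim\H<+\infty$ and $A=N_D$, then $(x_n,p,-Bx_n)$ is flat.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The rejections read
\begin{equation}\label{e:rej}
\|\Delta_k\|<\tfrac2\theta\,\alpha_k\|B(x_n+\Delta_k)-Bx_n\|,
\end{equation}
so $\Delta_k\ne0$. Since resolvents are nonexpansive, $x_n+\Delta_k\to P_D(x_n+p)$. Hence $(B(x_n+\Delta_k))_{k\in\N}$ is bounded, and \eqref{e:rej} forces $\Delta_k\to0$. Thus $P_D(x_n+p)=x_n$, that is, $p\in N_Dx_n$. The continuity of $B$ and \eqref{e:rej} now give $\Delta_k/\alpha_k\to0$.

(ii) If $v_n=0$, then (i) contradicts Lemma~\ref{l:tseng}. Since $-v_n\in N_Dx_n$ and $x_{n-1}\in D$, we have $\scal{v_n}{x_n-x_{n-1}}\le0$. The monotonicity of $B$ gives the reverse inequality.

(iii) Combine (i) with Lemma~\ref{l:flat}.
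\end{proof}

\begin{teo}\label{t:para}
In the context of Problem~\ref{p:main}, suppose that $B$ is paramonotone or that $D$ is strictly convex. Then no run of Algorithm~\ref{a:MT} stalls.
\end{teo}
\begin{proof}
Proposition~\ref{p:stall}(ii) contradicts paramonotonicity. It also shows that $x_{n-1}\ne x_n$ and that the nonzero vector $-v_n$ is normal to $D$ at every point of $[x_{n-1},x_n]$. This segment would then lie in the boundary of $D$.
\end{proof}

In particular, in finite dimension, Algorithm~\ref{a:MT} minimizes the sum of a proper lower semicontinuous convex function and a differentiable convex function whenever a minimizer exists. In \eqref{e:MR}, $B$ is strictly monotone and $C$ is strictly convex, so the stall found in \cite{MR} requires an infeasible start.

Saddle-point problems usually satisfy neither hypothesis of Theorem~\ref{t:para}. For them, we use the fact that a run started at rest cannot reach every state. For $A=0$ and constant step-sizes, the next identity amounts to the known relation between FRB and the golden ratio algorithm \cite{ABM}.

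\begin{prop}\label{p:inv}
Consider a run of Algorithm~\ref{a:MT} started at rest. For every $n\ge1$ such that $x_n$ is defined, there exist $\bar a_n\in\conv(\ran A)$, $\bar x_n\in D$, and $\mu_n\in\,]0,1/\gamma_{n-1}]$ such that
\[
-Bx_{n-1}=\bar a_n+\mu_n(x_n-\bar x_n).
\]
\end{prop}
\begin{proof}
By \eqref{e:frb}, there is $a_{n+1}\in Ax_{n+1}$ such that $-\gamma_nBx_n-\gamma_{n-1}v_n=\gamma_na_{n+1}+x_{n+1}-x_n$. Since $v_0=0$, the case $n=1$ holds with $(\bar a_1,\bar x_1,\mu_1)=(a_1,x_0,1/\gamma_0)$. If the statement holds for $n$, then
\[
-(\gamma_n+\gamma_{n-1})Bx_n=\gamma_na_{n+1}+\gamma_{n-1}\bar a_n+x_{n+1}-\big[(1-\gamma_{n-1}\mu_n)x_n+\gamma_{n-1}\mu_n\bar x_n\big].
\]
The point in brackets lies in $D$. Dividing by $\gamma_n+\gamma_{n-1}$ gives the statement for $n+1$.
\end{proof}

\begin{defi}\label{d:adm}
A nonempty closed convex set $C\subset\G$ is \emph{admissible} if it has no flat triple $(x,p,d)$ such that
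\[
d\in R_Cx:=\conv(\ran N_C)+\R_+(x-C).
\]
\end{defi}

If $C$ is compact, then $\ran N_C=\G$, and $C$ is admissible if and only if it has no flat triple. If $C$ is a cone, then $\ran N_C=C^\ominus$ and $R_Cx=C^\ominus-C+\R_+x$.

\begin{teo}\label{t:suff}
In the context of Problem~\ref{p:main}, let $\H=\H_1\times\dots\times\H_l$ and $A=A_1\times\dots\times A_l$. Suppose that, for every $i$, one of the following holds:
\begin{enumerate}
\item $\dom A_i$ is open.
\item $\dim\H_i<+\infty$ and $A_i=N_{C_i}$, where $C_i$ is admissible.
\end{enumerate}
Then no run of Algorithm~\ref{a:MT} started at rest stalls.
\end{teo}
\begin{proof}
Suppose that such a run stalls at iteration $n$, and use the notation of Proposition~\ref{p:stall}. Since $v_0=0$, we have $n\ge1$. Set $d=-Bx_n$ and denote components by superscripts. It suffices to show that, for every $i$, $\Delta_k^i=0$ for large $k$, as this contradicts Proposition~\ref{p:stall}(i).

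In case (i), $x_n^i$ is interior to $\dom A_i$, so $p^i=0$ and Lemma~\ref{l:tseng} applies.

In case (ii), Lemma~\ref{l:flat}(ii) gives $d^i\in F_{C_i}(x_n^i,p^i)^\ominus$. By Proposition~\ref{p:inv},
\[
d^i-p^i/\gamma_{n-1}=-(Bx_{n-1})^i\in R_{C_i}x_n^i.
\]
Hence $(x_n^i,p^i,d^i-p^i/\gamma_{n-1})$ is not flat, and neither is $(x_n^i,p^i,d^i)$. Therefore $d^i\in N_{C_i}x_n^i+\R p^i$, and Lemma~\ref{l:flat}(i) applies.
\end{proof}

For compact sets and cones, admissibility cannot be weakened. A single additional nonnegative variable, such as a Lagrange multiplier, is enough to expose its failure.

\begin{teo}\label{t:nec}
Let $C\subset\G$ be a nonempty closed convex set such that $\ran N_C$ is convex, for instance a compact set or a cone. Set $\H=\G\times\R$ and $A=N_{C\times\R_+}$. Then the following are equivalent.
\begin{enumerate}
\item $C$ is admissible.
\item For every continuous monotone $B\colon\H\to\H$ with $\zer(A+B)\ne\varnothing$, every run of Algorithm~\ref{a:MT} started at rest never stalls and converges to a zero of $A+B$.
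\end{enumerate}
If they fail, some run as in \textup{(ii)} stalls at iteration $3$, at a point that is not a solution.
\end{teo}
\begin{proof}
The set $\R_+$ has no flat triple: $N_{\R_+}x+\R p=\R$ if $p\ne0$, and $F_{\R_+}(x,0)=T_{\R_+}x$. Thus (i) implies (ii) by Theorems~\ref{t:suff} and~\ref{t:conv}.

Suppose that $C$ is not admissible, and write $\gamma_n$ for $\bar\gamma_n$, $0\le n\le3$. After a translation, there is a flat triple $(0,p,\xi-\mu y_0)$ with $\mu\ge0$, $y_0\in C$, and $\xi\in N_Cy_1$ for some $y_1\in C$. We may assume $\mu=1$, by rescaling if $\mu>0$ and by taking $y_0=0$ otherwise. We first prescribe the iterates $x_n=(y_n,t_n)$ and the values $Bx_n=(b_n,\beta_n)$, and then construct $B$.

\emph{Step 1: the iterates.} Set $y_2=y_3=0$ and
\[
b_0=\frac{y_0-y_1-\xi}{\gamma_0},\qquad b_1=\frac{y_0-\xi}{\gamma_0+\gamma_1},\qquad b_2=\frac{\gamma_1b_1}{\gamma_1+\gamma_2},\qquad b_3=b_2-p.
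\]
For large $M$, set $(\beta_0,\beta_1,\beta_2,\beta_3)=(M+2,M+1,M,M)$ and
\[
t_3=0,\qquad t_2=\gamma_2M-\gamma_1,\qquad t_1=t_2+\gamma_1(M+1)-\gamma_0,\qquad t_0=t_1+\gamma_0(M+2).
\]
With these values and $x_{-1}=x_0$, the points $x_n-\gamma_nBx_n-\gamma_{n-1}v_n$ for $n=0,1,2$ are $(y_1+\xi,t_1)$, $(0,t_2)$, and $(0,0)$. Their projections onto $C\times\R_+$ are $x_1$, $x_2$, and $x_3$. The vectors $v_1,v_2,v_3$ do not depend on $M$, while $t_n-t_{n+1}\asymp M$. Hence, for large $M$, the three steps are accepted. At iteration $3$, we have $v_3=(-p,0)$ and
\begin{equation}\label{e:trial}
x_4(\gamma)=(\Delta(\gamma),0),\qquad\text{where}\quad\Delta(\gamma)=P_C(\gamma_2p-\gamma b_3).
\end{equation}

\emph{Step 2: the non-Lipschitz term.} The triple $(0,\gamma_2p,-b_3)$ is flat, because $-b_3-p$ is a positive multiple of $\xi-y_0$. By Lemma~\ref{l:flat}, the continuous map $\Delta$ does not vanish on $]0,\gamma_3]$, and $\Delta(\gamma)=o(\gamma)$. Therefore the bounded nondecreasing function
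\[
g_0(r)=\sup\big(\{0\}\cup\{\|\Delta(\gamma)\|/\gamma\mid0<\gamma\le\gamma_3,\ \|\Delta(\gamma)\|\le r\}\big)
\]
tends to $0$ as $r\downarrow0$. The function $g(r)=\int_1^2g_0(rs)\,ds$ is continuous and nondecreasing, $g(0)=0$, and
\begin{equation}\label{e:g}
(\forall\gamma\in\,]0,\gamma_3])\quad\gamma\,g(\|\Delta(\gamma)\|)\ge\|\Delta(\gamma)\|.
\end{equation}
Set $Gy=g(\|y\|)y/\|y\|$ and $G0=0$. This is the continuous gradient of the convex function $y\mapsto\int_0^{\|y\|}g$, and it does not depend on $M$.

\emph{Step 3: the operator.} Define
\[
B(y,t)=\Big(y+Gy+b_3+\frac{t}{t_2}\,p+\phi(t),\ \ \eta(t)-\frac{\scal{p}{y}}{t_2}\Big).
\]
Here $\phi\colon\R\to\G$ and $\eta\colon\R\to\R$ are affine on $[t_2,t_1]$ and $[t_1,t_0]$, constant on $]-\infty,t_2]$ and $[t_0,+\infty[$, and
\[
\phi(t_n)=b_n-b_3-y_n-Gy_n-\frac{t_n}{t_2}\,p,\qquad\eta(t_n)=\beta_n+\frac{\scal{p}{y_n}}{t_2}\qquad(n=0,1,2).
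\]
Since $\phi(t_2)=0$ and $\eta(t_2)=M$, we have $Bx_n=(b_n,\beta_n)$ for $0\le n\le3$.

As $M\to+\infty$, the values $\phi(t_n)$ stay bounded, and $\eta(t_n)-\eta(t_{n+1})\to1$ for $n\in\{0,1\}$. On the two bounded intervals, we thus have $\|\phi'\|=O(1/M)$ and $\eta'\asymp1/M$. For large $M$, it follows that $\|\phi'\|^2\le4\eta'$ almost everywhere. By the Cauchy--Schwarz inequality, $\|\phi(t)-\phi(s)\|^2\le4(t-s)(\eta(t)-\eta(s))$ for all $s,t\in\R$. The terms of $B$ that contain $p$ form a skew linear map, so
\[
\scal{B(y,t)-B(z,s)}{(y,t)-(z,s)}\ge\|y-z\|^2-\|\phi(t)-\phi(s)\|\,\|y-z\|+\tfrac14\|\phi(t)-\phi(s)\|^2\ge0.
\]
Hence $B$ is monotone and continuous.

\emph{Step 4: the stall.} By \eqref{e:trial} and \eqref{e:g}, for every $\gamma\in\,]0,\gamma_3]$,
\[
\gamma\|Bx_4(\gamma)-Bx_3\|\ge\gamma\|\Delta(\gamma)+G\Delta(\gamma)\|\ge\|\Delta(\gamma)\|>\tfrac\theta2\|x_4(\gamma)-x_3\|.
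\]
Thus the run stalls, and $x_3$ is not a solution because $-b_3\notin N_C0$. Finally, by coercivity, there is $\bar y$, independent of $M$, such that $0\in N_C\bar y+\bar y+G\bar y+b_3$. For large $M$ we have $M\ge\scal{p}{\bar y}/t_2$, and then $(\bar y,0)\in\zer(A+B)$.
\end{proof}

\begin{rem}
The factor $\R_+$ cannot be removed from Theorem~\ref{t:nec}. For the set $C$ in \eqref{e:MR}, $\ran N_C$ is the open lower half-plane together with the origin. With $p=(0,-1)$ we have $F_C(0,p)=\{0\}$, so the triple $(0,p,(1,-1))$ shows that $C$ is not admissible. Stalls therefore occur on $C\times\R_+$, although Theorem~\ref{t:para} excludes them on $C$.
\end{rem}

\section{Conic Constraints}\label{s:cones}

In this section, we decide admissibility for several standard sets. We denote by $\mathbb S^m_+$ the cone of positive semidefinite matrices in the space of real symmetric $m\times m$ matrices.

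\begin{prop}\label{p:adm}
The following sets are admissible.
\begin{enumerate}
\item Nonempty polyhedra and, more generally, sets $C=\{x\in Q\mid g_1(x)\le0,\dots,g_l(x)\le0\}$, where $Q\subset\G$ is a polyhedron, each $g_i\colon\G\to\R$ is convex with a locally Lipschitz gradient, and $\max_ig_i(z)<0$ for some $z\in Q$.
\item The circular cones $L_a$ with $a\ge1$.
\item The cones $\mathbb S^m_+$.
\end{enumerate}
Moreover, for every $a>0$, each flat triple $(x,p,d)$ of $L_a$ has $x=0$.
\end{prop}
\begin{proof}
(i) Let $x\in C$ and $p\in N_Cx$. By Slater's condition, $N_Cx$ is finitely generated. Hence $N_Cx+\R p$ is closed and equals $(T_Cx\cap p^\perp)^\ominus$. Let $h\in T_Cx\cap p^\perp$. There is $c>0$ such that $x+th\in Q$ and $g_i(x+th)\le ct^2$ for all $i$ and all small $t>0$. Choose $\kappa>0$ such that $\kappa|g_i(z)|\ge c$ for all $i$. By convexity, for small $t$,
\[
y_t=(1-\kappa t^2)(x+th)+\kappa t^2z\in C.
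\]
Since $y_t=x+th+O(t^2)$, we get $h\in F_C(x,p)$. Thus $F_C(x,p)^\ominus=N_Cx+\R p$, and there is no flat triple.

This argument uses smoothness only near $x$, and only for the active constraints. It therefore applies at every nonzero point of $L_a$, which proves the last assertion.

(ii) If $a\ge1$, then $-L_a\subset L_a^\ominus$. Hence $R_{L_a}0=L_a^\ominus=N_{L_a}0$, and no flat triple $(0,p,d)$ has $d\in R_{L_a}0$.

(iii) Let $K=\mathbb S^m_+$, $X\in K$, and $P\in N_KX$, so that $PX=XP=0$. Let $Z\in F_K(X,P)^\ominus\cap R_KX$. Then $Z=\mu X-W$ with $\mu\ge0$ and $W\in K$. For every $m\times m$ matrix $E$, the curve $Y_t=(I+tE)X(I+tE)^\top$ lies in $K$, and $\scal{P}{X-Y_t}=O(t^2)$. Hence $\scal{Z}{EX+XE^\top}\le0$ for every $E$, which forces $ZX=0$. If $\Pi$ is the orthogonal projector onto $\ker X$, then $Z=\Pi Z\Pi=-\Pi W\Pi$. Thus $Z\in N_KX$, and $(X,P,Z)$ is not flat.
\end{proof}

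\begin{example}
Let $C\subset\G$ be as in Proposition~\ref{p:adm}(i), and let $K$ be a product of half-lines, second-order cones, and semidefinite cones. Consider the problem of minimizing $\varphi(y)$ subject to $y\in C$ and $\Phi(y)\in-K$. Suppose that $\varphi$ and $\Phi$ are continuously differentiable, that $\varphi$ and $\scal{u}{\Phi(\cdot)}$ are convex for every $u\in K$, and that a Karush--Kuhn--Tucker pair exists. These pairs are the zeros of $A+B$, where
\[
A=N_C\times N_K\quad\text{and}\quad B(y,u)=\big(\nabla\varphi(y)+\Phi'(y)^*u,\ -\Phi(y)\big).
\]
The operator $B$ is monotone and continuous on $C\times K$, so $A+B$ is maximally monotone \cite[Theorem~3]{Roc}. By Theorems~\ref{t:suff} and~\ref{t:conv}, Algorithm~\ref{a:MT}, started at rest, converges to such a pair. No modulus of continuity of $\nabla\varphi$ or $\Phi'$ is required.
\end{example}

Example~\ref{ex:open} and Theorem~\ref{t:suff} show that $L_a$ is not admissible when $a<1$. For these cones, no additional variable is needed to produce a stall, and we can determine exactly which H\"older exponents prevent it.

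\begin{teo}\label{t:circ}
Let $m\ge2$, $a>0$, $\nu\in\,]0,1]$, $\H=\R\times\R^m$, and $A=N_{L_a}$. The following are equivalent.
\begin{enumerate}
\item For every monotone and locally $\nu$-H\"older $B\colon\H\to\H$ with $\zer(A+B)\ne\varnothing$, no run of Algorithm~\ref{a:MT} started at rest stalls.
\item The half-aperture of $L_a$ is at most $\pi/4$, that is, $a\ge1$, or $\nu>1/3$.
\end{enumerate}
\end{teo}
\begin{proof}
(ii)$\Rightarrow$(i). The case $a\ge1$ follows from Proposition~\ref{p:adm} and Theorem~\ref{t:suff}. Let $\nu>1/3$, and suppose that a run stalls at iteration $n$. By Propositions~\ref{p:stall} and~\ref{p:adm}, $x_n=0$, and the vectors $x_{n-1}\in L_a$ and $-v_n\in L_a^\ominus$ are nonzero and orthogonal. Hence, with the notation \eqref{e:frame} for a suitable $e$, we have $x_{n-1}=\lambda h$ and $-\gamma_{n-1}v_n=cp$, where $\lambda,c>0$.

Set $d=-B0$, so that $(0,p,d)$ is flat. Since $h\in F_{L_a}(0,p)$, we have $\scal{d}{h}\le0$. Since $d\notin L_a^\ominus+\R p$, Lemma~\ref{l:circ}(i) gives $\scal{d}{h}=0$, and $d\notin\R p$. Thus, for a suitable $e'$, $d=\mu p+\zeta f$ with $\mu\in\R$ and $\zeta>0$, and
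\[
x_{n+1}(\gamma)=P_{L_a}\big((c+\gamma\mu)p+\gamma\zeta f\big).
\]
By Lemma~\ref{l:circ}(ii), for small $\gamma$ this point has norm $\asymp\gamma^2$ and lies within $O(\gamma^3)$ of a point $q_\gamma\in[0,x_{n-1}]$. By Proposition~\ref{p:stall}(ii) and Lemma~\ref{l:affine}, $B$ is affine on this segment. Therefore
\[
\gamma\|Bx_{n+1}(\gamma)-B0\|\le\gamma\|Bx_{n+1}(\gamma)-Bq_\gamma\|+\gamma\|Bq_\gamma-B0\|=O(\gamma^{1+3\nu}+\gamma^3)=o(\gamma^2).
\]
Hence \eqref{e:test} holds for small $\gamma$, a contradiction.

(i)$\Rightarrow$(ii). Let $a<1$. It suffices to produce a stall with a locally $1/3$-H\"older operator, since it is locally $\nu$-H\"older for every $\nu\le1/3$. Write $\gamma_n$ for $\bar\gamma_n$, $0\le n\le2$, and use \eqref{e:frame}. Set $\lambda=2\gamma_1/\theta$ and, for $r>0$,
\[
x_0=-\gamma_0rp-(\gamma_0+\gamma_1)f,\qquad x_1=\lambda h,\qquad x_2=0,\qquad w=(\lambda h+\gamma_1f)/\gamma_0.
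\]
Since $a<1$, we have $-p\in\inte L_a$. We can thus fix $r$ so large that
\begin{equation}\label{e:r}
x_0\in L_a,\qquad\gamma_1(r-1)\ge\gamma_0,\qquad\gamma_0\|p+w\|\le\tfrac\theta2\|x_1-x_0\|.
\end{equation}
Define a skew linear map $S$ and a vector $q$ by
\[
Sx=\frac{\scal{h}{x}p-\scal{p}{x}h}{\lambda(1+a^2)},\qquad q=-w-Sx_0.
\]
Then $Sx_1=p$, $\scal{q}{h}=-(1+a^2)(\lambda/\gamma_0+\gamma_0r/\lambda)<0$, and $\scal{q}{x_0}=\gamma_1(\gamma_0+\gamma_1)/\gamma_0>0$. Let $U$ be a closed ball centered at $0$ that contains $x_0$ and $x_1$. For $\kappa>0$, set
\[
Bx=-f-rp+Sx+\frac{\scal{q}{x}_+}{\scal{q}{x_0}}\,q+(x-P_Ux)+\kappa\,\scal{f}{x}_+^{1/3}f.
\]
Each term is monotone, and $B$ is locally $1/3$-H\"older. The term $x-P_Ux$ makes $B$ coercive, so $\zer(A+B)\ne\varnothing$.

The last two terms vanish at $x_0$, $x_1$, and $x_2$. Hence $Bx_2=-f-rp$, $Bx_1=Bx_2+p$, and $Bx_0=Bx_2-w$. It follows that $v_1=p+w$, $v_2=-p$, and
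\[
x_0-\gamma_0Bx_0=x_1,\qquad x_1-\gamma_1Bx_1-\gamma_0v_1=(\gamma_1(r-1)-\gamma_0)\,p\in L_a^\ominus.
\]
The first step is accepted by \eqref{e:r}, and the second because $\gamma_1\|p\|=\frac\theta2\|x_1\|$. The run started at rest from $x_0$ therefore reaches $x_2=0$, where
\[
x_3(\gamma)=P_{L_a}\big((\gamma_1+\gamma r)p+\gamma f\big).
\]
By Lemma~\ref{l:circ}(ii), there is $c>0$, independent of $\kappa$, such that $\gamma\scal{f}{x_3(\gamma)}^{1/3}\ge c\|x_3(\gamma)\|>0$ for $\gamma\in\,]0,\gamma_2]$. Without its last term, $B$ has a Lipschitz constant $\ell$ independent of $\kappa$. Thus
\[
(\forall\gamma\in\,]0,\gamma_2])\quad\gamma\|Bx_3(\gamma)-Bx_2\|\ge(\kappa c-\ell\gamma_2)\|x_3(\gamma)\|,
\]
and the run stalls once $\kappa c-\ell\gamma_2>\theta/2$.
\end{proof}

We close with two sets that are not admissible. The first relies on the nonclosedness of a cone of feasible directions, the phenomenon behind badly behaved semidefinite systems \cite{Pat}. The second shows that, on general sets, no H\"older exponent below $1$ can replace the hypothesis of \cite{MT}.

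\begin{example}[Spectraplex]
Let $m\ge3$ and $C=\{X\in\mathbb S^m_+\mid\operatorname{tr}X=1\}$, and denote the matrix units by $E_{ij}$. Set $X=E_{11}$, $P=-E_{22}$, and $Z=E_{23}+E_{32}$. A symmetric matrix $W$ lies in $N_CX$ if and only if $W_{11}$ is its largest eigenvalue. For every $s\in\R$, the matrix $Z+sP$ has a positive eigenvalue, so $Z\notin N_CX+\R P$. On the other hand, $Z+sP-E_{33}/s\in N_CX$ for every $s>0$. Letting $s\to+\infty$ and using \eqref{e:closure}, we see that $(X,P,Z)$ is flat. Since $C$ is compact, it is not admissible.
\end{example}

\begin{example}[Exponential cone]
Let
\[
K=\{(r,s,t)\in\R^3\mid s>0,\ s\exp(r/s)\le t\}\cup\{(r,0,t)\mid r\le0\le t\}.
\]
Set $p=(0,-1,0)\in K^\ominus$ and $d=(1,0,0)\in-K\subset R_K0$. For $\beta>0$, let $\Pi=(r,s,t)=P_K(p+\beta d)$. The vector $p+\beta d$ has a positive inner product with $(2/\beta,1,\exp(2/\beta))\in K$, so $\Pi\ne0$. Then $\beta r-s=\|\Pi\|^2>0$, which forces $s>0$, and
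\[
\|\Pi\|^2=\beta s\Big(\frac rs-\frac1\beta\Big)\le\beta s\exp\Big(\frac rs-\frac1\beta\Big)\le\beta\exp(-1/\beta)\,\|\Pi\|.
\]
Hence $0<\|\Pi\|\le\beta\exp(-1/\beta)$. By Lemma~\ref{l:flat}, $(0,p,d)$ is flat, and $K$ is not admissible.

In the proof of Theorem~\ref{t:nec}, we now have $-b_3=p+cd$ with $c>0$. By positive homogeneity of $P_K$, $\|\Delta(\gamma)\|\le c\gamma_3\exp(-\gamma_2/(c\gamma))$ on $]0,\gamma_3]$. Thus \eqref{e:g} holds for the increasing function
\[
g(\varrho)=\frac{c}{\gamma_2}\,\varrho\,\log\Big(1+\frac{c\gamma_3}{\varrho}\Big),
\]
which can be used in Step~2. Then $Gy$ is a multiple of $\log(1+c\gamma_3/\|y\|)\,y$. A run started at rest on $K\times\R_+$ therefore stalls for an operator that is locally $\nu$-H\"older for every $\nu<1$.
\end{example}

\section{Conclusion}\label{s:conc}

We studied the original linesearch of Malitsky and Tam without local Lipschitz continuity. In finite dimension, the method can fail only by stalling. From feasible starting points, stalls are impossible for paramonotone operators and for strictly convex feasible sets. From rest, they are also impossible on products of admissible sets, which include the usual constraints of linear, second-order cone, and semidefinite programming. On these problems, the method converges as originally designed. A modification such as that of \cite{MR} is needed in general: stalls occur on wide circular cones and, in the presence of one more nonnegative variable, on the spectraplex and the exponential cone. Necessity of admissibility was proved when $\ran N_C$ is convex, which covers all compact sets and all cones. We do not know whether it holds for every closed convex set.

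\end{document}
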